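\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[titletoc,title]{appendix}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\pp}{\mathbb{P}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\tor}{\mathbb{T}}
\newcommand{\VF}{\mathsf{VF}}
\newcommand{\uld}{\overline{\mathsf{ld}}}
\newcommand{\lld}{\underline{\mathsf{ld}}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Space Filling and Size Selection for Gibbs Hard-Sphere Models with Random Radii}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
As the intensity of the reference Poisson point process grows, the Gibbs hard-sphere model with a fixed radius approaches the largest density that geometry permits. If the radii are random and can be arbitrarily small, that density is one. We ask whether some radius distribution makes the model fill space, and show that none does in any dimension $d\ge2$. For every bounded distribution, the intensities at which the uncovered volume is below a third of the least possible for radii in $[q,1]$ have upper logarithmic density $O(q^d)$. A single distribution shows that this order is sharp for all $q$, and it does fill space along a sequence of intensities. In the plane, if the radius has finite negative moments of all orders, then at least nine tenths of all intensities, on the logarithmic scale, give discs of asymptotically equal size and the hexagonal density $\pi/\sqrt{12}$.
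\end{abstract}

\section{Introduction}
A Gibbs hard-sphere model is obtained by attaching independent and identically distributed (iid) radii to the points of a Poisson point process (PPP) and conditioning the resulting spheres to be disjoint. Moka, Juneja and Mandjes \cite{MJM} study this model on $[0,1]^d$, with intensity $\lambda$ and radii distributed as $R/\lambda^\eta$. They call $\eta d<1$ the {\em high density regime}, because their Proposition~1 shows that the {\em volume fraction} $\VF(\lambda)$ then tends to the closest packing density. Their large deviations results and their sampling method allow a random $R$, but that proposition requires $R$ to be constant.

What replaces the proposition when $R$ can be arbitrarily small? Every gap between spheres can then be occupied, and the closest packing density is one. The first order asymptotics of the non-overlapping probability do not settle the matter, since that probability is $\exp(-(1+o(1))\lambda)$ for every positive bounded $R$ \cite[Theorem~1]{MJM}. In this paper we ask whether the distribution of $R$ can be chosen so that $\VF(\lambda)\to1$, and, if not, how often $\VF(\lambda)$ can be close to one.\\

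{\em Literature Review:}
Convergence to the closest packing density for a fixed radius is due to Mase et al.\ \cite{MMSWD}; Fradon and Zass \cite{FZ} prove it for equal spheres with a depletion interaction. Recent work on uniqueness and efficient sampling for hard spheres, such as \cite{AGPP,GJMPPS}, concerns bounded activities. For unequal spheres, Kofke and Glandt \cite{KG} observed that certain scale invariant ensembles have an exact equation of state, since compression only changes their unit of length. Zhang et al.\ \cite{ZBTCF} simulated spheres that exchange volume, and speculated that Apollonian packings might form at high density in that ensemble. Complete coverage does occur in two related settings: irreversible sequential adsorption with power law radii \cite{BAKK}, and Jansen's solvable equilibrium mixture of hierarchical cubes \cite{Jansen}. For deterministic packings of unequal discs, see \cite{FT,FTM,Fernique}. We know of no earlier result on the high density volume fraction for a general radius distribution.\\

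{\em Our Contributions:}
The volume fraction need not converge, so we measure sets of intensities by their logarithmic density. Our results for the torus model in dimension $d\ge2$ are as follows.
\begin{itemize}
\item No radius distribution fills space, even along a set of intensities of positive upper density. More precisely, let $u_d(q)$ be the least uncovered fraction for packings with radii in $[q,1]$. The intensities with $1-\VF(\lambda)<u_d(q)/3$ have upper density $O(q^d)$, uniformly over all distributions. In addition, outside a set of upper density at most $2^{-d}$, random radii improve on the closest packing of equal spheres by a factor of at most $5d+6$.
\item The order $q^d$ is sharp. We construct one distribution for which, for every $q$, the intensities with $1-\VF(\lambda)\le3u_d(q)$ have upper density at least $q^d/100$.
\item In the plane, for every distribution with finite negative moments, the model selects a single size at most intensities. Along a set of lower density at least $9/10$, the discs become equal and $\VF(\lambda)\to\pi/\sqrt{12}$.
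\end{itemize}
Three ideas in the proofs come from earlier work. Dividing the activity of a large sphere by the partition function of the small spheres that could replace it is the effective activity of \cite{JT,Jansen}. Discarding a small set of parameters in order to localize a dominant scale is the principle behind Wiman--Valiron theory \cite{Hayman}. Our planar packing inequality is proved by the power diagram method of Fejes T\'oth \cite{FT,FTM}, to whom power mean inequalities of this kind go back.\\

{\em Organization:}
Section~\ref{sec:prel} introduces the model and the function $u_d$. Section~\ref{sec:fill} states the bounds on space filling, and Section~\ref{sec:plane} treats size selection in the plane. Section~\ref{sec:con} concludes. Appendix~\ref{app} contains the proofs.

\section{Preliminaries}
\label{sec:prel}
Throughout, $d\ge2$ and $0<\eta d<1$, and $R$ is a random variable with $0<R\le\overline r$ for a constant $\overline r$. The distribution of $R$ does not depend on $\lambda$. Spheres are open balls, $\gamma$ is the volume of the unit ball, and $I(\cdot)$ is an indicator.

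Regard $[0,1]^d$ as a torus, and let $\lambda^\eta>2\overline r$. Take a PPP of intensity $\lambda$ on this torus, and center at each point a sphere whose radius is an independent copy of $R/\lambda^\eta$. The {\em torus-hard-sphere model} $\mu$ is the law of this collection conditioned on no overlap. Its volume fraction $\VF(\lambda)$ is the expected total volume of the spheres.

The {\em upper logarithmic density} of a Borel set $E$ of intensities is
\[
\uld(E)=\limsup_{x\to\infty}\frac1{\log x}\int_1^x I(\lambda\in E)\,\frac{\dd\lambda}{\lambda},
\]
and the {\em lower logarithmic density} $\lld(E)$ is the corresponding $\liminf$.

Call a sphere packing of $\reals^d$ {\em periodic} if it is invariant under $L\mathbb Z^d$ for some $L>0$. For $0<q\le1$, let $\phi_d(q)$ be the supremum of the densities of periodic packings with radii in $[q,1]$, and put
\[
u_d(q)=1-\phi_d(q),\qquad \phi_d=\phi_d(1).
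\]
Thus $u_d$ is non-decreasing, and $\phi_d$ is the closest packing density of equal spheres, written $\rho^{\max}\gamma$ in \cite{MJM}. It is classical that $\phi_2=\pi/\sqrt{12}$ and $\phi_d\ge2^{-d}$. Every sufficiently large cubic torus holds a packing with radii in $[q,1]$ and density at least $\phi_d(q)-\epsilon$: keep those spheres of a nearly optimal packing that lie inside a cube.

\begin{proposition}
\label{prop:geom}
For $0<q\le1$, we have $u_d(q)\ge q/101$ and $\phi_d(q)\le\big(1+d\log(1/q)\big)\phi_d$. Furthermore, $u_d(q)\to0$ as $q\to0$.
\end{proposition}

\section{Space Filling Results}
\label{sec:fill}
Our first result needs no regularity of the radius distribution.

\begin{theorem}
\label{thm:upper}
For every distribution of $R$ and every $0<q\le1$,
\begin{equation}
\label{eq:main}
\uld\Big\{\lambda:\ 1-\VF(\lambda)<\tfrac13u_d(q)\Big\}\le48(d+1)\,8^d\,q^d .
\end{equation}
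Furthermore,
\begin{equation}
\label{eq:highd}
\uld\big\{\lambda:\ \VF(\lambda)>(5d+6)\,\phi_d\big\}\le2^{-d}.
\end{equation}
\end{theorem}

Since $\phi_d$ decays exponentially in $d$ \cite{KL}, the bound \eqref{eq:highd} says that in high dimensions the volume fraction is exponentially small at all but an exponentially small share of the intensities. Using Proposition~\ref{prop:geom} in \eqref{eq:main}, with $q=303\epsilon$ and with $q=1/100$, answers the question of the introduction.

\begin{corollary}
\label{cor}
There is a constant $C_d$ such that, for every distribution of $R$ and every $\epsilon>0$,
\[
\uld\{\lambda:\VF(\lambda)>1-\epsilon\}\le C_d\,\epsilon^d .
\]
In particular, $\VF(\lambda)$ cannot tend to one along a set of positive upper logarithmic density. Also, $\liminf_{\lambda\to\infty}\VF(\lambda)\le1-1/30300$.
\end{corollary}

The restriction $d\ge2$ is necessary, because equal intervals fill the line. The mechanism for $d\ge2$ can be described informally. A nearly full configuration needs spheres of very different sizes. Once the small ones are abundant, a further increase of $\log\lambda$ rewards every sphere equally, so it soon becomes favorable to replace each large sphere by many small ones. Distant sizes therefore coexist only briefly. The next result shows that they can coexist for as long as Theorem~\ref{thm:upper} allows, up to constants.

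\begin{theorem}
\label{thm:lower}
In each dimension $d\ge2$ there is an absolutely continuous distribution of $R$, with $\ee[R^{-k}]<\infty$ for all $k$, such that for every $0<q\le1$,
\[
\uld\big\{\lambda:\ 1-\VF(\lambda)\le3u_d(q)\big\}\ge\frac{q^d}{100}.
\]
In particular, $\limsup_{\lambda\to\infty}\VF(\lambda)=1$, and $\VF(\lambda)$ does not converge.
\end{theorem}

\begin{remark}
Fill the holes of the hexagonal packing of unit discs by the Apollonian construction. In each hole $\sum_ir_i^{4/3}<\infty$, because the exponent of convergence is less than $1.315$ \cite{Boyd}. Deleting the discs of radius less than $q$ gives $u_2(q)=O(q^{2/3})$. Hence, in the plane, the largest possible upper density of $\{\VF(\lambda)>1-\epsilon\}$ lies between constant multiples of $\epsilon^3$ and $\epsilon^2$. Theorems~\ref{thm:upper} and \ref{thm:lower} reduce the exact exponent to the deterministic problem of estimating $u_2$.
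\end{remark}

\section{Size Selection in the Plane}
\label{sec:plane}
For $d=2$ we can identify the volume fraction at most intensities, provided that $\pp(R\le r)$ vanishes faster than every power of $r$.

\begin{theorem}
\label{thm:plane}
Let $d=2$ and suppose that $\ee[R^{-k}]<\infty$ for all $k$. There are a set $G$ with $\lld(G)\ge9/10$ and numbers $r(\lambda)>0$ such that, as $\lambda\to\infty$ in $G$,
\begin{equation}
\label{eq:hex}
\VF(\lambda)\longrightarrow\frac{\pi}{\sqrt{12}},
\end{equation}
and, for every $\delta>0$, the discs whose radius differs from $r(\lambda)$ by more than $\delta r(\lambda)$ contribute a vanishing fraction both of $\VF(\lambda)$ and of the expected number of discs. If, in addition, the distribution function of $\log R$ is log-concave, then $G$ can be taken to be a half-line.
\end{theorem}

\begin{remark}
The last assertion covers lognormal radii conditioned on $R\le\overline r$. Every size in $(0,\overline r]$ is available in that case, and yet the limiting volume fraction is that of equal discs. Without an additional hypothesis, $9/10$ cannot be replaced by $1$, as Theorem~\ref{thm:lower} with a small $q$ shows.
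\end{remark}

\section{Conclusion}
\label{sec:con}
Convergence to the closest packing density fails, in every dimension $d\ge2$, for every bounded distribution that allows arbitrarily small radii. Nearly full configurations occur only at exceptional intensities, and we determined the largest possible frequency of those intensities up to constants, in terms of $u_d$. In the plane, a distribution with finite negative moments behaves at most intensities like a single radius.

Two questions remain open. We do not know the best constant in place of $9/10$. We also do not know whether $\liminf\VF(\lambda)\le\pi/\sqrt{12}$ holds for all planar distributions. When some negative moment is infinite, we have proved only the weaker bound of Corollary~\ref{cor}.

\begin{appendices}
\section{Proofs}
\label{app}
Multiply all lengths by $\lambda^\eta$, so that the model lives on a torus $\tor$ of side $L=\lambda^\eta$. We describe a sphere by its center and its volume. Put
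\[
t=(1-\eta d)\log\lambda,\qquad F(v)=\pp(\gamma R^d\le v),\qquad \nu(\dd v)=e^tF(\dd v).
\]
The reference PPP then has intensity measure $\dd x\,\nu(\dd v)$. Note that $L\to\infty$ as $t\to\infty$, and that logarithmic densities in $\lambda$ are ordinary asymptotic densities in $t\ge0$. For $v>0$ let
\[
\Psi(v)=-\log\big(vF(v)\big)\in(-\infty,\infty],\qquad\text{so that}\qquad v\,\nu(0,v]=e^{t-\Psi(v)} .
\]
The function $\Psi$ is non-increasing and lower semicontinuous, and $\Psi(v)\ge-\log v$.

For an open or closed set $U\subseteq\tor$, let
\[
Z(U)=\sum_{n\ge0}\frac1{n!}\int I(\text{the $n$ spheres are disjoint and lie in $U$})\prod_{i=1}^n\dd x_i\,\nu(\dd v_i).
\]
If $U_1,\dots,U_n$ are disjoint subsets of $U$, then $Z(U)\ge\prod_iZ(U_i)$. Write $P=L^{-d}\log Z(\tor)$. Let $\rho(A)$ be the expected number of spheres with volume in $A$ under $\mu$, divided by $L^d$. Then $\VF=\int v\,\rho(\dd v)$.

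Lemma~\ref{lem:basic} collects three standard estimates. Lemma~\ref{lem:shell} is a quantitative relative of Wesler's theorem \cite{Wesler} that a space filling packing has infinite surface area.

\begin{lemma}
\label{lem:basic}
Let $B_v\subset\tor$ be a ball of volume $v$.
\begin{itemize}
\item[(a)] $\rho(\dd v)\le(1-\VF)\,\nu(\dd v)$ and $\rho(\dd v)\le\nu(\dd v)/Z(B_v)$.
\item[(b)] If $\epsilon>0$ and $U$ contains disjoint balls of volumes $(1+\epsilon)^dw_i$, $i=1,\dots,n$, then
\[
\log Z(U)\ge\sum_{i=1}^n\log\big(1+\epsilon^de^{t-\Psi(w_i)}\big).
\]
\item[(c)] For every continuous $h:[0,\infty)\to\reals$, we have $P\le\int h\,\dd\rho+\int e^{-h}\,\dd\nu$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Singling out one sphere in the series for $Z(\tor)$ and using translation invariance gives
\[
\rho(\dd v)=\frac{Z(\tor\setminus B_v)}{Z(\tor)}\,\nu(\dd v).
\]
The ratio is the $\mu$-probability that no sphere meets $B_v$. It is at most the probability $1-\VF$ that the center of $B_v$ is uncovered. It is also at most $1/Z(B_v)$, since $Z(\tor)\ge Z(B_v)Z(\tor\setminus B_v)$.

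(b) A sphere of volume at most $w_i$ lies in the $i^{th}$ ball whenever its center lies in the concentric ball of volume $\epsilon^dw_i$. So the partition function of the $i^{th}$ ball is at least $1+\epsilon^dw_i\,\nu(0,w_i]$.

(c) Apply Jensen's inequality and then drop the disjointness condition:
\[
\exp\Big(-L^d\!\int h\,\dd\rho\Big)\le\ee_\mu\big[e^{-\sum_ih(v_i)}\big]\le\frac1{Z(\tor)}\exp\Big(L^d\!\int e^{-h}\,\dd\nu\Big).\qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:shell}
Suppose that a periodic packing of density $\varphi$ has radii $r_1,\dots,r_n\ge s>0$ in a period cell of volume $L^d$. Then
\[
1-\varphi\ge\frac{s}{100\,L^d}\sum_{i=1}^n\gamma r_i^{d-1}.
\]
\end{lemma}
\begin{proof}
Fix a sphere of radius $r$. For $0<x\le s$, let $\Sigma_x$ be the concentric spherical surface of radius $r+x$. Consider another sphere, of radius $r'$, whose center is at distance $D=r+r'+b$, where $b\ge0$. It meets $\Sigma_x$ exactly when $b<x$. The intersection is then a cap of angular radius $\theta_x<\pi/2$, and by the law of cosines
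\[
2\sin^2(\theta_x/2)=\frac{(x-b)(2r'+b-x)}{2(r+x)D}.
\]
Let $b<x\le s/50$. The numerator is at most $sr'/25$, while with $s$ in place of $x$ it is at least $49sr'/50$. Also $(r+s)/(r+x)\le2$. Hence $\sin(\theta_x/2)\le\frac27\sin(\theta_s/2)$, and so $\theta_x\le\frac\pi7\theta_s\le\theta_s/2$.

The normalized area of a cap is a convex function of its angular radius on $[0,\pi/2]$ and vanishes at zero. So the cap on $\Sigma_x$ has at most half the normalized area of the cap on $\Sigma_s$. The caps cut from $\Sigma_s$ by different spheres are disjoint. Therefore at least half of $\Sigma_x$ is uncovered, for every $x\le s/50$. Integrating over $x$, the shell of thickness $s/50$ around the fixed sphere contains uncovered volume at least $d\gamma r^{d-1}s/100$.

No point $y$ lies in three shells. Otherwise the three spheres would contain disjoint balls of radius $s$ with centers $c_1,c_2,c_3$ within $1.02s$ of $y$, and we would have
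\[
12s^2\le\sum_{i<j}\|c_i-c_j\|^2\le3\sum_i\|c_i-y\|^2<10s^2 .
\]
Summing over a period cell, dividing by two and using $d\ge2$ proves the lemma.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:geom}}
Take a periodic packing of density $\varphi$ with radii in $[q,1]$. Lemma~\ref{lem:shell} gives $1-\varphi\ge q\varphi/100$, so $1-\varphi\ge q/101$. Let $n(s)$ be the number per unit volume of its spheres with radius at least $s$. Shrinking these to radius $s$ shows that $\gamma s^dn(s)\le\phi_d$. Thus
\[
\varphi=\gamma q^dn(q)+\int_q^1d\gamma s^{d-1}n(s)\,\dd s\le\big(1+d\log(1/q)\big)\phi_d .
\]
Finally, by Vitali's covering theorem, a cube holds finite packings with density arbitrarily close to one. Hence $u_d(q)\to0$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}
For $j\in\mathbb Z$, let $\tau_j=\Psi(2^{-j})$. This sequence is non-decreasing and may be eventually infinite. It satisfies $\tau_j\ge j\log2$, with equality for all sufficiently negative $j$. Put $\kappa=3d+3$, fix an integer $k\ge\kappa$, and let $m=2^{k-\kappa}$.\\

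\noindent{\bf Exceptional Set:} Define
\[
E_k=\bigcup_{j:\ \tau_{j+k}<\infty}\Big[\tau_{j+k},\ \tau_{j+k}+\frac{\tau_{j+\kappa}-\tau_j}{m}\Big).
\]
There is a $j_0$ such that the intervals with $j<j_0$ lie in $(-\infty,0)$. An interval that meets $[0,S]$ has $\tau_{j+\kappa}\le\tau_{j+k}\le S$. Each increment $\tau_{i+1}-\tau_i$ occurs in $\kappa$ of the differences $\tau_{j+\kappa}-\tau_j$. So, for large $S$, the set $E_k\cap[0,S]$ has length at most $\kappa(S-\tau_{j_0})/m$. Thus
\begin{equation}
\label{eq:Ek}
E_k\ \text{ has upper density at most }\ \kappa/m .
\end{equation}
From now on let $t\notin E_k$, and let $J$ be the integer with $\tau_J\le t<\tau_{J+1}$.\\

\noindent{\bf Large Spheres:} Fix $j\le J-k$, and let $\VF_j$ be the contribution to $\VF$ of the volumes in $(2^{-j-1},2^{-j}]$. We may assume that $2^{-j-1}<\gamma\overline r^{\,d}$, as otherwise $\VF_j=0$. Let $B$ be a ball of volume $2^{-j-1}$, with radius $r$.

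For $i\ge\kappa$, let $s$ be the radius of a ball of volume $2^{-j-i}$. Then $r\ge4s$. A maximal $4s$-separated subset of the ball of radius $r-2s$ concentric with $B$ has at least
\[
\Big(\frac{r-2s}{4s}\Big)^d\ge\Big(\frac r{8s}\Big)^d=4\cdot2^{i-\kappa}
\]
points. The balls of radius $2s$ around these points are disjoint and lie in $B$. Lemma~\ref{lem:basic}(b) with $\epsilon=1$ gives
\begin{equation}
\label{eq:ZB}
\log Z(B)\ge4\cdot2^{i-\kappa}\log\big(1+e^{t-\tau_{j+i}}\big),\qquad i\ge\kappa .
\end{equation}
Since $t\ge\tau_{j+k}$ and $t\notin E_k$, we have $\tau_{j+\kappa}-\tau_j\le m(t-\tau_{j+k})$. Using \eqref{eq:ZB} with $i=\kappa$ and with $i=k$,
\[
t-\tau_j\le(t-\tau_{j+\kappa})+m(t-\tau_{j+k})\le\tfrac12\log Z(B).
\]
By Lemma~\ref{lem:basic}(a), and then \eqref{eq:ZB} with $i=J-j$,
\[
\VF_j\le\frac{e^{t-\tau_j}}{Z(B)}\le Z(B)^{-1/2}\le4^{-2^{J-j-\kappa}} .
\]
Summing over $j\le J-k$, the volumes larger than $2^{-J+k-1}$ contribute at most $\sum_{n\ge0}4^{-m2^n}\le\frac43\,4^{-m}$.\\

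\noindent{\bf Remaining Spheres:} Let $l\ge0$ be an integer. By the first inequality of Lemma~\ref{lem:basic}(a), the volumes up to $2^{-J-1-l}$ contribute at most
\[
(1-\VF)\,2^{-J-1-l}\,\nu(0,2^{-J-1}]=2^{-l}(1-\VF)\,e^{t-\tau_{J+1}}\le2^{-l}(1-\VF).
\]
The spheres with volume in $(2^{-J-1-l},2^{-J+k-1}]$ lift to a periodic packing whose radii differ by a factor of at most $2^{(k+l)/d}$. Altogether,
\begin{equation}
\label{eq:master}
\VF\le\tfrac43\,4^{-m}+\phi_d\big(2^{-(k+l)/d}\big)+2^{-l}(1-\VF),\qquad t\notin E_k .
\end{equation}

\noindent{\bf Proof of \eqref{eq:main}:} We may assume that the right side of \eqref{eq:main} is less than one. Choose the integer $k$ with $2^{-k-1}<q^d\le2^{-k}$. Then
\[
\kappa/m<2\kappa\,2^\kappa q^d=48(d+1)8^dq^d<1,
\]
so $m>\kappa\ge9$, and in particular $k\ge\kappa$. Put $q'=2^{-k/d}\ge q$. We have $q'=(m2^\kappa)^{-1/d}\ge1/(23\sqrt m)$. By Proposition~\ref{prop:geom},
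\[
u_d(q')\ge\frac1{2323\sqrt m}\ge4^{1-m}.
\]
Now \eqref{eq:master} with $l=0$ yields
\[
2(1-\VF)\ge u_d(q')-\tfrac43\,4^{-m}\ge\tfrac23u_d(q')\ge\tfrac23u_d(q),\qquad t\notin E_k .
\]
Together with \eqref{eq:Ek}, this proves \eqref{eq:main}.\\

\noindent{\bf Proof of \eqref{eq:highd}:} Take $k=5d+5$ and $l=d$. Then $m=4^{d+1}$ and $\kappa/m\le2^{-d}$. The first and last terms on the right side of \eqref{eq:master} are each at most $2^{-d}\le\phi_d$. By Proposition~\ref{prop:geom}, for $t\notin E_k$,
\[
\VF\le\big(3+(6d+5)\log2\big)\phi_d\le(5d+6)\phi_d .
\]
This proves \eqref{eq:highd}. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
Let $v_k=1/k!$ for $k\ge1$. Set $F(v)=1$ for $v\ge1$, and define recursively
\[
\log F(v)=\log F(v_k)-\beta_k(v_k-v),\qquad v_{k+1}\le v\le v_k,
\]
where $\beta_1\le\beta_2\le\cdots$ are chosen so that
\begin{equation}
\label{eq:beta}
\beta_kv_{k+1}\ge k\Big(1+\log\frac1{v_{k+1}}+\log\frac1{F(v_k)}\Big).
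\end{equation}
The function $\log F$ is concave. For $v\in(v_{k+1},v_k]$ we have $\log F(v)-\log F(v/2)\ge\beta_kv/2\ge k/2$. So $F(v)$ vanishes faster than every power of $v$ as $v\to0$. Thus $F$ defines an absolutely continuous, bounded and positive $R$ with finite negative moments.

Put $s_k=\beta_kv_k-\log F(v_k)$. By \eqref{eq:beta}, $s_k\to\infty$ and $s_k/(\beta_kv_k)\to1$. By concavity,
\begin{equation}
\label{eq:line}
\log F(v)\le\beta_kv-s_k\quad\text{for all }v>0,\quad\text{with equality on }[v_{k+1},v_k].
\end{equation}
Fix $q$, and let $\sigma_k=q^d\beta_kv_k/100$ and $H_k=[s_k-\sigma_k,s_k]$. The interval $H_k$ occupies a fraction $q^d/100+o(1)$ of $[0,s_k]$. Since $u_d(q)>0$, it suffices to prove that
\begin{equation}
\label{eq:goal}
\liminf_{k\to\infty}\ \inf_{t\in H_k}\VF\ge1-2u_d(q).
\end{equation}
Fix $0<\epsilon<1$, let $k$ be large, and let $t\in H_k$. We compare two bounds on $P$.\\

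\noindent{\bf Upper Bound:} By \eqref{eq:line}, $\nu(0,v]\le e^{\beta_kv}$. For $h(v)=(1+\epsilon)\beta_kv$,
\[
\int e^{-h}\,\dd\nu=(1+\epsilon)\beta_k\int_0^\infty e^{-h(v)}\nu(0,v]\,\dd v\le\frac{1+\epsilon}{\epsilon}.
\]
Lemma~\ref{lem:basic}(c) gives $P\le(1+\epsilon)(\beta_k\VF+1/\epsilon)$.\\

\noindent{\bf Lower Bound:} The torus holds a packing of density $\varphi\ge\phi_d(q)-\epsilon$ by balls of volumes $(1+\epsilon)^dw_i$, where $w_i\in[q^dv_k,v_k]\subseteq[v_{k+1},v_k]$. By Lemma~\ref{lem:shell}, it has at most $100(1-\varphi)/(q^dv_k)$ balls per unit volume. By \eqref{eq:line} and \eqref{eq:beta}, for large $k$,
\[
\log\big(\epsilon^de^{t-\Psi(w_i)}\big)=d\log\epsilon+\log w_i+\beta_kw_i-(s_k-t)\ge(1-\epsilon)\beta_kw_i-\sigma_k .
\]
Lemma~\ref{lem:basic}(b) therefore gives
\[
P\ge\beta_k\Big[\frac{1-\epsilon}{(1+\epsilon)^d}\,\varphi-(1-\varphi)\Big].
\]
Combine the two bounds and divide by $\beta_k$. Letting $k\to\infty$ and then $\epsilon\to0$ gives \eqref{eq:goal}. The last sentence of the theorem follows from $u_d(q)\to0$ and Corollary~\ref{cor}. \qed

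\subsection{Proof of Theorem~\ref{thm:plane}}
Here $d=2$. Put $\alpha=9/10$ and $g(y)=y^\alpha-(1-\alpha)$. Then $g(y)\le\alpha y$, with equality only at $y=1$. The next lemma says that if a disc of area $yw$ earns the reward $g(y)$, then no packing does better than the hexagonal packing of discs of area $w$.

\begin{lemma}
\label{lem:FT}
For every $\delta>0$ there is $c_\delta>0$ such that, for all $w>0$ and every packing of $\tor$ by discs of areas $y_1w,\dots,y_nw$,
\[
\sum_ig(y_i)+c_\delta\sum_i(1+y_i)\,I(|y_i-1|>\delta)\le\alpha\,\phi_2\,\frac{L^2}{w}.
\]
\end{lemma}
\begin{proof}
Assume that $n\ge1$, and lift the packing to the plane. Form its power diagram, which assigns a point $x$ to the disc minimizing $\|x-x_i\|^2-r_i^2$. The cell of disc $i$ is a convex polygon containing that disc; let it have $k_i$ sides. Every vertex of the diagram has degree at least three, so Euler's formula on the torus gives $\sum_ik_i\le6n$. A convex $k$-gon containing a disc of radius $r$ has area at least $k\tan(\pi/k)r^2$; see \cite{FT}. With $a_k=k\tan(\pi/k)/\sqrt{12}$, it follows that
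\begin{equation}
\label{eq:cells}
\sum_ia_{k_i}y_i\le\phi_2L^2/w,\qquad\sum_i(k_i-6)\le0 .
\end{equation}
The weighted arithmetic-geometric mean inequality gives $y^\alpha\le\alpha a_ky+(1-\alpha)a_k^{-9}$. We have $a_6=1$. The other values of $a_k^{-9}$ are bounded as follows, where the last column uses $a_k>\phi_2$.
\begin{center}
\begin{tabular}{c|cccccccc}
$k$&3&4&5&7&8&9&10&$\ge11$\\ \hline
upper bound on $a_k^{-9}$&0.03&0.28&0.66&1.28&1.50&1.66&1.79&2.42\\
$1+0.3(k-6)$&0.1&0.4&0.7&1.3&1.6&1.9&2.2&$\ge2.5$
\end{tabular}
\end{center}
Define
\[
D(k,y)=\alpha a_ky+0.03(k-6)-g(y).
\]
The table shows that $D(k,y)\ge0.002$ for $k\ne6$. Also $D(6,y)=\alpha y-g(y)\ge0$ vanishes only at $y=1$, and $D(k,y)\ge0.8y-y^\alpha$ for all $k\ge3$. Hence there is $c_\delta>0$ such that $D(k,y)\ge c_\delta(1+y)I(|y-1|>\delta)$ for all $k\ge3$ and $y\ge0$. Sum this over the discs and apply \eqref{eq:cells}.
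\end{proof}

\noindent{\bf Choice of Intensities:} We look for values of $t$ at which a rescaled copy of $g$ touches $t-\Psi$ from above. For $M\ge1$ let
\[
T(M)=\min_{v>0}\big(Mv^\alpha+\Psi(v)\big).
\]
The minimum is attained, because $\Psi$ is lower semicontinuous and $\Psi(v)\ge-\log v$. Let $w_M$ be the smallest minimizer, and put
\[
A(M)=Mw_M^\alpha,\qquad t(M)=T(M)-(1-\alpha)A(M).
\]
By the definition of $T$,
\begin{equation}
\label{eq:touch}
t(M)-\Psi(yw_M)\le A(M)\,g(y)\quad\text{for all }y>0,\quad\text{with equality at }y=1 .
\end{equation}
For $M<M'$, testing each minimum at the other minimizer gives
\[
(M'-M)\,w_{M'}^\alpha\le T(M')-T(M)\le(M'-M)\,w_M^\alpha .
\]
So $w_M$ is non-increasing, and $T$ is strictly increasing and Lipschitz, with $T'(M)=A(M)/M$ almost everywhere. Moreover, $A(M')-A(M)\le(M'-M)w_{M'}^\alpha\le T(M')-T(M)$. Therefore
\begin{equation}
\label{eq:expand}
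t(M')-t(M)\ge\alpha\big(T(M')-T(M)\big).
\end{equation}

The moment assumption gives $F(v)\le C_kv^k$ for every $k$ and some constants $C_k$. Substituting this in the definition of $T$ shows that $T(M)/\log M\to\infty$. Choose $M_0\ge2$ with $T(M_0)>0$, and define
\[
b(M)=\inf_{M'\ge M}\sqrt{T(M')/\log M'},\qquad\mathcal M=\{M\ge M_0:\ A(M)\ge b(M)\}.
\]
The function $b$ is non-decreasing and tends to infinity. Let $G$ be the set of intensities whose value of $t$ lies in $t(\mathcal M)$. By \eqref{eq:expand}, each such $t$ determines $M$, and $t(M)\to\infty$ if and only if $M\to\infty$.

Given a large $S$, choose $M_1$ with $T(M_1)=S$. The image of $[M_0,M_1]\setminus\mathcal M$ under $T$ has length at most
\[
\int_{M_0}^{M_1}\frac{b(M)}M\,\dd M\le b(M_1)\log M_1\le\sqrt{S\log M_1}=o(S).
\]
So the image of $[M_0,M_1]\cap\mathcal M$ under $T$ has length $S-o(S)$. By \eqref{eq:expand}, the map $t(M)\mapsto T(M)$ is Lipschitz with constant $1/\alpha$. Hence the image of the same set under $t(\cdot)$ has length at least $\alpha S-o(S)$. This image lies in $[t(M_0),S]$, because $t(M)\le T(M)$. Thus $\lld(G)\ge\alpha$.

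Now let $M\to\infty$ in any way such that $A=A(M)\to\infty$; in particular, $M$ may range over $\mathcal M$. Take $t=t(M)$, and write $w=w_M$ and $y=v/w$. Fix a small $\epsilon>0$.\\

\noindent{\bf Lower Bound:} Since $w$ is bounded and $L\to\infty$, the torus eventually holds a packing of density at least $\phi_2-\epsilon$ by discs of area $(1+\epsilon)^2w$. By Lemma~\ref{lem:basic}(b) and the equality in \eqref{eq:touch},
\begin{equation}
\label{eq:Plow}
wP\ge\frac{\phi_2-\epsilon}{(1+\epsilon)^2}\,\big(\alpha A+2\log\epsilon\big).
\end{equation}

\noindent{\bf Upper Bound:} By \eqref{eq:touch}, $w\,\nu(0,yw]\le e^{Ag(y)}/y$. Let $y_0>0$ be the zero of $g$. Discs of area greater than $y_0w$ number at most $1/(y_0w)$ per unit area. Since $\rho\le\nu$, the same bound holds in expectation for the other discs. Therefore $w\,\rho(0,\infty)\le2/y_0$.

Take $h(v)=A\big(g(y)+\epsilon+\epsilon y\big)$ and $\xi=\epsilon^{1/\alpha}$. Split the range of $y$ into the intervals $((i-1)\xi,i\xi]$, $i\ge1$. On each of them $g$ increases by at most $\xi^\alpha=\epsilon$. Hence
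\[
w\int e^{-h}\,\dd\nu\le\sum_{i\ge1}\frac{e^{-A\epsilon(i-1)\xi}}{i\xi}=O(1)
\]
for fixed $\epsilon$. As $w\int y\,\dd\rho=\VF\le1$, Lemma~\ref{lem:basic}(c) gives
\begin{equation}
\label{eq:Pup}
wP\le A\Big(w\int g(y)\,\dd\rho+\frac{2\epsilon}{y_0}+\epsilon\Big)+O(1).
\end{equation}

\noindent{\bf Convergence:} Divide \eqref{eq:Plow} and \eqref{eq:Pup} by $A$, pass to the limit, and let $\epsilon\to0$. We obtain
\begin{equation}
\label{eq:opt}
\liminf\ w\int g(y)\,\dd\rho\ge\alpha\phi_2 .
\end{equation}
Since $g(y)\le\alpha y$, this implies $\liminf\VF\ge\phi_2$. Taking expectations in Lemma~\ref{lem:FT} and using \eqref{eq:opt}, for each $0<\delta<1$,
\begin{equation}
\label{eq:equal}
\int_{|v-w|>\delta w}(w+v)\,\rho(\dd v)\longrightarrow0 .
\end{equation}
The discs with $|v-w|\le\delta w$ cover a fraction at most $\phi_2(1+\delta)/(1-\delta)$, as one sees by shrinking them to area $(1-\delta)w$. So $\limsup\VF\le\phi_2$, and \eqref{eq:hex} follows. It also follows that $w\,\rho(0,\infty)\to\phi_2$. Now \eqref{eq:equal} is the assertion about the radii, with $r(\lambda)=\lambda^{-\eta}\sqrt{w/\pi}$.\\

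\noindent{\bf Log-Concave Case:} Here $s\mapsto\Psi(e^s)$ is convex. Since $s\mapsto Me^{\alpha s}$ is strictly convex, the minimizer $w_M$ is unique. One-sided limits of $M\mapsto w_M$ are minimizers, by the lower semicontinuity of $\Psi$ and the continuity of $T$. Hence $w_M$ and $t(M)$ are continuous, and the range of $t(\cdot)$ is a half-line.

Furthermore, $-\alpha A(M)$ is a subgradient of $s\mapsto\Psi(e^s)$ at $s=\log w_M$. Let $M<M'$. If $w_{M'}<w_M$, monotonicity of subgradients gives $A(M')\ge A(M)$. If $w_{M'}=w_M$, the same inequality follows from the definition of $A$. So $A$ is non-decreasing. It is unbounded, because $T'(M)=A(M)/M$ and $T(M)/\log M\to\infty$. Thus $A(M)\to\infty$, and the preceding argument applies along the whole half-line. \qed
\end{appendices}

\end{document}
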